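\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\title{Regression and Reliable Learning Characterize\\ Efficient Learning in Low-Rank CMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of learning low-rank Markov decision processes with unknown features, with or without a constraint. Existing model-free algorithms for general feature classes solve a min-max problem or search a version space, and it has been open which supervised problems a learner really needs to solve. We identify them. For every function class closed under products, polynomial-time episodic learning is equivalent to \emph{regression} together with \emph{reliable learning}, that is, learning with one-sided error. With resets, the equivalence holds without product closure, and regression is needed only for nearly noiseless labels. The algorithms are uniform, and the converse uses polynomial advice. We also prove that, for every class, a weak classifier of real against shuffled transitions suffices for episodic learning, with no min-max oracle and no transition model. This gives polynomial-time algorithms for features of bounded kernel norm, with no assumption on eigenvalue decay, and for smooth neural networks of bounded depth and weight norm. In contrast, a single ReLU feature makes rank-two problems as hard as learning DNF formulas.
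\end{abstract}

\section{Introduction}

Safe reinforcement learning is commonly modeled by a Constrained Markov Decision Process (CMDP), in which an agent maximizes its reward while keeping its expected utility above a threshold. When the dynamics are linear in known features, such problems can be learned in polynomial time \citep{ghosh}. The low-rank model \citep{flambe} drops the assumption that the features are known and asks the agent to find them in a given class. \citet{liu} recently gave a model-free algorithm for low-rank CMDPs.

The obstacle in this setting is computation. That algorithm, like its unconstrained predecessors \citep{moffle,briee,vox}, learns features with a min-max oracle. Its experiments substitute a contrastive learner that has no guarantee. Its authors leave open the certification of a scalable learner, and they have no polynomial-time result for neural features. The same gap is present without constraints. \citet{gmrhard} asked for an oracle that is both necessary and sufficient for reinforcement learning in Block MDPs. \citet{rf} found one for reward-free exploration in that model. They also gave cryptographic evidence that regression does not suffice for low-rank MDPs, even with resets. To our knowledge, no necessary and sufficient oracle was known for low-rank MDPs in either access model.

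\begin{table}[t]
\centering
\caption{Oracles for learning with unknown features. The last column states whether the oracle is proved necessary. Our sample complexity is polynomial, with much larger exponents than the best bounds obtained from likelihood or min-max oracles.}
\label{tab:comparison}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llllll}
\toprule
\textbf{Paper} & \textbf{Structure} & \textbf{Access} & \textbf{Constraint} & \textbf{Oracle} & \textbf{Necessary}\\
\midrule
\citet{repucb,huang} & Low-rank & Episodic & No & Likelihood over full models & --\\
\citet{vox} & Low-rank & Episodic & No & Min-max & --\\
\citet{liu} & Low-rank & Episodic & Yes & Min-max & --\\
\citet{gmrsparse} & Sparse linear & Episodic & No & None & --\\
\citet{rf} & Block & Episodic & No & Two-context regression & For reward-free RL\\
\midrule
\textbf{Theorem~\ref{thm:episodic}} & Low-rank, product-closed & Episodic & Yes & Regression, reliable learning & \textbf{Yes}\\
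\textbf{Theorem~\ref{thm:reset}} & Low-rank & Resets & Yes & Low-noise regression, reliable learning & \textbf{Yes}\\
\textbf{Theorem~\ref{thm:contrast}} & Low-rank & Episodic & Yes & Weak classification of pairs & --\\
\bottomrule
\end{tabular}}
\end{table}

In this work, we show that the missing ingredient is reliable learning \citep{kkm}: given a reference distribution and a test distribution, flag test points while almost never flagging reference points. For Boolean classes, this task is equivalent to learning under arbitrary covariate shift \citep{kk}. Our algorithm, \texttt{CNE} (Contrastive Novelty Exploration), applies it to real and shuffled segments of trajectories and uses the result as an exploration bonus. It never computes a feature map. Conversely, we turn any efficient reward-maximizing algorithm into a reliable learner. Table~\ref{tab:comparison} summarizes the results.

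\section{Problem Formulation}

\subsection{CMDP Preliminaries}

A CMDP has states $\cS=\{0,1\}^n$, an action set $\mathcal A$ of size $A$, a horizon $H$, an initial law $d_0$, and transition kernels $P_1,\dots,P_{H-1}$. Action $a$ in state $s$ at step $h$ gives a random reward and a random utility in $[0,1]$, with means $r_h(s,a)$ and $g_h(s,a)$. Policies may be randomized and history dependent, so they include mixtures. We write $d_h^\pi$ for the law of $s_h$ under $\pi$, and $V_r^\pi,V_g^\pi$ for the expected total reward and utility. We also write $D(f)=\E_{x\sim D}f(x)$ and $P_hv(s,a)=\sum_{s'}P_h(s'\mid s,a)v(s')$.

Let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. We assume feasibility, but not Slater's condition. A policy $\pi$ is an \emph{$\varepsilon$-solution} if
\[
V_r^\pi\ge V_r^{\pi^\star}-\varepsilon\qquad\text{and}\qquad V_g^\pi\ge b-\varepsilon .
\]
Unconstrained MDPs are the case $g=0$, $b=0$. All accuracy parameters lie in $(0,1)$.

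\paragraph{Access models and efficiency.}
With \emph{episodic} access, the learner runs episodes from $d_0$. With \emph{resets}, it may also return to any earlier observation $(h,s)$, choose an action, and receive a fresh reward, utility and next state. A learner is \emph{efficient} if, in time $\poly(n,d,A,H,1/\varepsilon,\log(1/\delta))$, it returns an $\varepsilon$-solution with probability at least $1-\delta$. Here $d$ is the rank defined below. Policies and predictors are returned as polynomial-time programs and need not belong to any particular class. We ignore the rounding of numbers to polynomially many bits. A \emph{non-uniform} algorithm also receives an advice string of polynomial length that depends only on its size and accuracy parameters.

\subsection{Low-Rank MDPs and Unknown Features}

\begin{definition}[Low-rank CMDP \citep{flambe}]
A CMDP has rank $d$ if $P_h(s'\mid s,a)=\langle\phi_h^\star(s,a),\mu_h^\star(s')\rangle$ for some maps $\phi_h^\star,\mu_h^\star$ into $\mathbb R^d$.
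\end{definition}

The learner's prior knowledge is a nonempty class $\F=(\F_n)_{n\ge1}$ of functions $\{0,1\}^n\to[0,1]$. By convention, a \emph{class} is closed under relabeling: if $f\in\F$ and $c_0,c_1\in[0,1]$, then $c_0(1-f)+c_1f\in\F$. In particular, it contains the constants.

\begin{assumption}[Realizability]\label{ass:real}
For all $h$, $a$ and $v:\cS\to[0,1]$, the functions $r_h(\cdot,a)$, $g_h(\cdot,a)$ and $P_hv(\cdot,a)$ belong to $\F$.
\end{assumption}

The usual model-free setting \citep{moffle,vox,liu} is a special case. There $\phi^\star$ lies in a known set $\Phi$ of features with $\|\phi\|_2\le1$. Under the customary normalization, rewards, utilities and backups are linear in $\phi^\star$ with coefficient norm at most $\sqrt d$. Assumption~\ref{ass:real} then holds for
\[
\F_\Phi=\big\{c+\langle\phi_h(\cdot,a),w\rangle:\ \phi\in\Phi,\ h\in[H],\ a\in\mathcal A,\ c\in\mathbb R,\ \|w\|_2\le\sqrt d\big\}\cap[0,1]^{\cS}.
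\]
No class containing $\mu^\star$ is given.

Let $\F^{\otimes k}$ be the set of products $f_1(s_1)\cdots f_k(s_k)$ with $f_i\in\F$. We call $\F$ \emph{product-closed} if there are $n'=\poly(n)$ and a polynomial-time map $\iota:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^{n'}$ such that every member of $\F_n^{\otimes2}$ equals $f\circ\iota$ for some $f\in\F_{n'}$. Typically $\iota$ concatenates and pads. Examples are real-valued decision trees with at most $n$ leaves, functions of at most $\log_2 n$ coordinates, and polynomials with at most $n$ nonconstant monomials.

\subsection{Supervised Problems}

Each algorithm below must run in time polynomial in $n$ and the inverse of its accuracy parameter, for all input distributions. Its \emph{tolerance} $\omega$ or \emph{advantage} $\gamma$ may be any inverse polynomial in the same quantities. Outer expectations are over its samples and coins.

\begin{definition}[Regression]
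The input is $\epsilon$ and independent pairs $(s_i,y_i)$, where $s_i\sim D$ and $y_i\in\{0,1\}$ has mean $f(s_i)$ for an unknown $f\in\F$. The output $\hat f:\cS\to[0,1]$ must satisfy $\E\,D(|\hat f-f|)\le\epsilon$. In \emph{low-noise regression}, the labels are instead arbitrary numbers in $[0,1]$ with $|y_i-f(s_i)|\le\omega$.
\end{definition}

\begin{definition}[Reliable learning; cf.\ \citep{kkm}]
The input is $\epsilon$ and samples from two distributions $D_+,D_-$. The output $p:\cS\to[0,1]$ must satisfy $\E\,D_-(p)\le\epsilon$, and $\E\,D_+(p)\ge D_+(f)-\epsilon$ for every $f\in\F$ with $D_-(f)\le\omega$.
\end{definition}

\begin{definition}[Weak classification]
The input is $\beta$ and samples from any distribution of pairs $(x,y)$ with $y\in\{-1,1\}$. A weak classifier for a set of functions $\G$ returns a function $w$ with values in $[-1,1]$. If some $F\in\G$ has $|\E[yF(x)]|\ge\beta$, it must satisfy $\E\,|\E_{x,y}[y\,w(x)]|\ge\gamma$.
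\end{definition}

Bounded real labels are converted to binary labels by unbiased random rounding.

\section{Contrastive Exploration for Low-Rank CMDPs}

The bonus is built from the following object.

\begin{definition}[Novelty score]
An \emph{$(\eta,\zeta,\omega)$-score} for $(\G,D_+,D_-)$ is a random function $p$ with values in $[0,1]$ such that
\[
\E\,D_-(p)\le\eta,\qquad \E\,\sup\big\{D_+\big((1-p)F\big):\ F\in\G,\ D_-(F)\le\omega\big\}\le\zeta .
\]
\end{definition}

Thus $p$ is rarely large under $D_-$, but under $D_+$ it covers every member of $\G$ that nearly vanishes under $D_-$. \texttt{CNE} has a constant window length $k\ge2$ and runs in either of two settings.
\begin{itemize}
\item[(E)] Episodic access, regression for $\F$, and a polynomial-time algorithm computing $(\eta,\zeta,\theta\zeta^{k-1})$-scores for $\F^{\otimes k}$. Here $\theta\le1$ is an inverse polynomial in $n$ and $1/\eta$ that does not depend on $\zeta$.
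\item[(R)] Resets, low-noise regression for $\F$, and a reliable learner for $\F$. Here $k=2$.
\end{itemize}
Given an accuracy $\alpha$, set
\begin{equation}\label{eq:params}
\begin{gathered}
T=\lceil d/\alpha\rceil,\qquad L=\frac{kdT}{\alpha},\qquad \eta=\frac{\alpha}{TL^{k-1}},\\
\tau=\begin{cases}\theta\,(\alpha/T)^{k-1}(ATd)^{-k}&\text{in (E)},\\ \min\{\omega,\alpha\}/(ATd)&\text{in (R)},\end{cases}
\qquad \zeta=\frac{\alpha\tau}{T},\qquad \xi=\frac{\alpha\tau}{4AH^2},
\end{gathered}
\end{equation}
where $\omega$ is the reliable learner's tolerance at accuracy $\eta$. In both settings $\tau d\le\alpha$. These parameters and their inverses are polynomial in $n,d,A,H,1/\alpha$.

\subsection{Algorithm Overview}

\begin{algorithm}[t]
\caption{Contrastive Novelty Exploration (\texttt{CNE})}
\label{alg:cne}
\begin{algorithmic}[1]
\Require Accuracy $\alpha$, weight $\lambda\in[0,1]$
\State Let $\pi^{(1)},\dots,\pi^{(k)}$ be the uniform policy. Throughout, $\rho_l$ denotes $d_l^{\pi^{(l)}}$.
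\For{$h=1,\dots,H-k$}
\State $\pi^0\gets\pi^{(h)}$
\For{$t=1,\dots,T$}
\State Let $\sigma_t=\frac1t\sum_{i<t}d_h^{\pi^i}$, sampled by running a random one of $\pi^0,\dots,\pi^{t-1}$
\State Construct the bonus $B_t$ from $\sigma_t$
\State $\pi^t\gets\textsc{Plan}$ for the payoff $B_t(s_h)$
\EndFor
\State $\pi^{(h+k)}\gets$ the uniform mixture of $\pi^0,\dots,\pi^{T-1}$, with uniform actions from step $h$ on
\EndFor
\State \Return $\textsc{Plan}$ for the payoffs $(1-\lambda)r_l+\lambda g_l$, $l\in[H]$
\end{algorithmic}
\end{algorithm}

Stage $h$ of Algorithm~\ref{alg:cne} uses the exploration policies for steps $1,\dots,h$ to build one for step $h+k$.

\paragraph{Bonus construction.}
Draw $s_h\sim\sigma_t$ and act uniformly afterwards. Let $q_l$ be the resulting law of $s_l$, and define
\[
D_+=\text{law of }(s_h,\dots,s_{h+k-1}),\qquad D_-=q_h\otimes\cdots\otimes q_{h+k-1}.
\]
A sample from $D_-$ is a shuffled segment, assembled from $k$ independent episodes. In (E), let $p_t$ be an $(\eta,\zeta,\theta\zeta^{k-1})$-score for $(\F^{\otimes k},D_+,D_-)$. In (R), let $p_t(s,s')$ be the expected value at $s'$ of the reliable learner's output. That learner is run at accuracy $\eta$, with positive distribution $\frac1A\sum_aP_h(\cdot\mid s,a)$ and negative distribution $q_{h+1}$. In both settings the bonus is
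\[
B_t(s)=\E^{\rm unif}\big[p_t(s_h,\dots,s_{h+k-1})\mid s_h=s\big]\in[0,1].
\]
Only unbiased samples of $B_t$ at visited states are needed. In (E), one continues the episode and evaluates $p_t$. In (R), one uses resets to run the reliable learner once and evaluates its output at a fresh next state.

\paragraph{Policy update.}
\textsc{Plan} is policy search by dynamic programming \citep{psdp}. It fits action values backwards in time by regression under the laws $\rho_l$ and acts greedily (Appendix~\ref{app:plan}).

\paragraph{Constraint handling.}
We run \texttt{CNE} on a grid of weights $\lambda$, estimate the reward and utility of each output, and choose a mixture by linear programming (Appendix~\ref{app:final}).

\section{Main Results}

In the following statements, all MDPs and CMDPs satisfy Assumption~\ref{ass:real}.

\begin{theorem}[Episodic access]\label{thm:episodic}
Let $\F$ be product-closed. The following are equivalent for non-uniform algorithms.
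\begin{enumerate}
\item Low-rank CMDPs have an efficient episodic learner.
\item Unconstrained MDPs of rank two have an efficient episodic learner.
\item $\F$ has a regression algorithm and a reliable learner.
\end{enumerate}
\end{theorem}

\begin{theorem}[Resets]\label{thm:reset}
Let $\F$ be any class. The following are equivalent for non-uniform algorithms.
\begin{enumerate}
\item Low-rank CMDPs have an efficient learner with resets.
\item Unconstrained MDPs of rank two have an efficient learner with resets.
\item $\F$ has a low-noise regression algorithm and a reliable learner.
\end{enumerate}
\end{theorem}

Advice is introduced only in constructing the reliable learner from statement~2. All other reductions are uniform. Without product closure, episodic learning still reduces to classification.

\begin{theorem}[Contrastive classification suffices]\label{thm:contrast}
Let $\F$ be any class. If $\F^{\otimes2}$ has a weak classifier, then low-rank CMDPs have an efficient episodic learner. The reduction is uniform and calls the classifier only at levels $\beta\ge1/\poly(d,A,H,1/\varepsilon)$. If at these levels the classifier has advantage at least $\gamma$ and uses at most $m$ samples, then the learner uses $\poly(d,A,H,1/\varepsilon,\log(1/\delta),m,1/\gamma)$ episodes.
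\end{theorem}

These learners also give online guarantees. Suppose one uses $C\varepsilon^{-c}$ episodes. Running it with $\varepsilon=K^{-1/(c+1)}$ and then repeating its output gives regret and cumulative violation at most $(HC+1)K^{c/(c+1)}$ over $K$ episodes. This holds with probability $1-\delta$ and charges every episode.

\subsection{Proof Sketch}

\paragraph{Step 1: Learning novelty scores.}
A \emph{weak detector} for $\F$ takes $\beta$ and samples from $D_+,D_-$, and returns $w:\cS\to[0,1]$ in polynomial time. It must satisfy $\E[D_+(w)-D_-(w)]\ge\gamma$ whenever some $f\in\F$ has $D_+(f)\ge\beta$ and $D_-(f)\le\omega_0$. Here $\gamma$ and $\omega_0$ are inverse polynomials in $n$ and $1/\beta$.

\begin{lemma}[Scores]\label{lem:score}
The following can be computed in time $\poly(n,1/\eta,1/\zeta)$.
\begin{enumerate}
\item[(a)] An $(\eta,\zeta,\eta\zeta/12)$-score for $\F^{\otimes2}$, given a weak classifier for $\F^{\otimes2}$.
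\item[(b)] An $(\eta,\zeta,(\eta\zeta/2n)^c)$-score for $\F$, for a constant integer $c\ge1$, given a weak detector for $\F$.
\end{enumerate}
Moreover, $\F$ has a weak detector if and only if it has a reliable learner, and a weak classifier for $\F^{\otimes2}$ gives a regression algorithm for $\F$.
\end{lemma}

Part (a) gives setting (E) with $k=2$. For a product-closed class, part (b) gives it with $k=c+1$: taking products lengthens the input but leaves the exponent $c$ unchanged.

\paragraph{Step 2: Planning on the explored states.}
Put $\nu_1=d_0$ and $\nu_{l+1}(s')=\max_{s,a}P_l(s'\mid s,a)$. Then $d_l^\pi\le\nu_l$ for every $\pi$, and $\nu_l$ has total mass at most $d$ (Lemma~\ref{lem:dom}). This is our only use of the rank. Define
\[
G_l=\{s:\rho_l(s)\ge\tau\nu_l(s)\},\qquad I_l=\one\{s_1\in G_1,\dots,s_l\in G_l\},\qquad I_0=1 .
\]
For every policy $\pi$ and every function $v\ge0$,
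\begin{equation}\label{eq:transfer}
\E^\pi[I_l\,v(s_l)]\le\rho_l(v)/\tau,\qquad\text{and}\qquad \rho_l(\cS\setminus G_l)\le\tau d .
\end{equation}

\begin{lemma}[Planning]\label{lem:plan}
Let a call to \textsc{Plan} with payoffs $c_l\in[0,1]$ return $\hat\pi$. There is a random variable $X\ge0$ with $\E X\le\alpha$ such that
\[
\sup_\pi\E^\pi\Big[\sum_lI_l\,c_l(s_l,a_l)\Big]\le\E^{\hat\pi}\Big[\sum_lc_l(s_l,a_l)\Big]+X .
\]
\end{lemma}

\paragraph{Step 3: The bonus is small on past data and points to unexplored sets.}
For $U\subseteq\cS$, let $u_l^U(s)$ be the probability that $s_{h+k}\in U$, given $s_l=s$ and uniform actions. Suppose the current data reach $U$ with probability of order $\tau$. The product $\prod_lu_l^U(s_l)$ then has mean of order $\tau^k$ on shuffled segments. By \eqref{eq:transfer}, we need to cover this product only up to an error of order $\tau$. The gap between $\tau^k$ and $\tau$ is what lets a one-sided learner detect it.

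\begin{lemma}[Bonus]\label{lem:bonus}
In every stage $h$ and round $t$, we have $\E\,\sigma_t(B_t)\le2\alpha/T$. There is also a random variable $W_t\ge0$ with $\E W_t\le\alpha$ such that
\[
\E^\pi\big[I_h\,u_h^U(s_h)^k\big]\le\E^\pi\big[I_hB_t(s_h)\big]+W_t
\]
simultaneously for all policies $\pi$ and all sets $U$ with $\sigma_t(u_h^U)\le Td\tau$.
\end{lemma}

\paragraph{Step 4: Bounding the escape probability.}
A policy that collects a large bonus must put mass where its predecessors did not. The total mass available is at most $d$, so this cannot happen often.

\begin{lemma}[Escape]\label{lem:escape}
Let $e_l=\sup_\pi\Pr^\pi[I_{l-1}=1,\ s_l\notin G_l]$. Then $\E\,e_l\le A^k(5\alpha)^{1/k}$ for every $l\in[H]$.
\end{lemma}

The bound does not depend on $l$, so errors add over the horizon and do not multiply. Lemmas~\ref{lem:plan} and~\ref{lem:escape} give the algorithmic statements.

\paragraph{Step 5: Necessity.}
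We build a combination lock with many actions and constant horizon. It emits states from $D_+$ while the agent is on the correct path and from $D_-$ otherwise. The horizon exceeds the exponent of the learner's running time, so the learner cannot guess the path and must tell the two distributions apart. Simulating the lock requires values of the unknown function $f$. We therefore place independent instances at different steps, and a minimax argument turns all but one of them into advice.

\begin{lemma}[Necessity]\label{lem:nec}
An efficient learner with resets for unconstrained rank-two MDPs gives a low-noise regression algorithm and a non-uniform weak detector for $\F$. If the learner is episodic, it also gives a regression algorithm.
\end{lemma}

Complete proofs are in the appendices.

\section{Applications}

The first two results concern the usual setting $\F=\F_\Phi$ with episodic access. All three are proved in Appendix~\ref{app:apps}.

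\begin{corollary}[Finite feature classes]\label{cor:finite}
Let $\mathcal C$ consist of the constant $1$ and all coordinates $\phi_{h,i}(\cdot,a)$ of members of $\Phi$. Low-rank CMDPs can be learned from $\poly(d,A,H,1/\varepsilon,\log(|\mathcal C|/\delta))$ episodes in polynomial time, given an oracle that returns a maximizer of
\[
\max_{\psi,\psi'\in\mathcal C}\Big|\sum_iy_i\,\psi(s_i)\,\psi'(s_i')\Big| .
\]
\end{corollary}

This replaces the min-max oracle of \citep{moffle,vox,liu} by a single-level classification problem. If the features are selected from an explicit dictionary, enumerating pairs implements the oracle. That recovers polynomial-time learning of sparse linear MDPs \citep{gmrsparse}.

\begin{corollary}[Kernel and neural features]\label{cor:kernel}
Let $\mathsf K$ be a polynomial-time computable kernel with $\mathsf K(s,s)\le1$. Suppose every coordinate $\phi^\star_{h,i}(\cdot,a)$ has norm at most $R$ in its reproducing kernel Hilbert space. Then low-rank CMDPs can be learned from $\poly(R,d,A,H,1/\varepsilon,\log(1/\delta))$ episodes, in time polynomial in this quantity and $n$, with no oracle.

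In particular, let states encode vectors in the Euclidean unit ball. Fix a depth, a bound $W$, and an entire activation such as erf, GELU or sine. Suppose the features are networks whose units have incoming weights of $\ell_2$ norm at most $W$ in the first layer and $\ell_1$ norm at most $W$ afterwards. Then learning takes polynomial time, for all widths and input dimensions.
\end{corollary}

\begin{corollary}[One neuron]\label{cor:neuron}
(a) If $\F$ contains every conjunction of literals, then an efficient learner for rank-two MDPs, even with resets, gives a non-uniform polynomial-time PAC learner for DNF formulas.

(b) Fix $\ell_0>0$. Let $\F$ consist of the functions $s\mapsto\varphi(\langle w,s\rangle)$ that map $\{0,1\}^n$ into $[0,1]$, where all difference quotients of $\varphi$ lie in $[\ell_0,1]$. Then low-rank CMDPs have an efficient learner with resets.
\end{corollary}

A single ReLU unit computes any conjunction, whereas a single leaky ReLU unit falls under (b).

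\section{Limitations}

(i) The results concern polynomial-time learnability. The exponents are large, and the resulting regret exponent is worse than the $3/4$ reported in \citep{liu} with a min-max oracle. (ii) The necessity of reliable learning is proved for non-uniform algorithms, and the reductions use random rewards and a polynomially large action set. (iii) For episodic access without product closure, we give a sufficient condition and necessary conditions, but no exact characterization. (iv) The constraint is guaranteed, up to $\varepsilon$, for the returned policy and not during exploration. (v) The constant for neural features grows very quickly with the depth and with $W$.

\section{Conclusion}

Efficient learning in low-rank CMDPs amounts to regression together with reliable learning. This holds for product-closed classes with episodic access and, with low-noise regression, for all classes with resets. A contrastive classifier suffices in every case. It remains open whether these oracles can also attain the optimal statistical rates.

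\clearpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Materials}}\end{center}

Every subroutine uses fresh samples, so its guarantee holds conditionally on all earlier computation.

\section{Planning Algorithm Details}\label{app:plan}

\textsc{Plan} is used with two kinds of payoff. For a bonus, the last step is $h$, with $c_h(s,a)=B_t(s)$ and $c_l=0$ for $l<h$. In the final call, the last step is $H$ and $c_l=(1-\lambda)r_l+\lambda g_l$.

The procedure works backwards. Let $V_{l+1}\in[0,H]$ be the true value of the rules already chosen for steps after $l$, with value zero after the last step. Put $Q_l=c_l+P_lV_{l+1}$. For each action $a$, the function $Q_l(\cdot,a)$ is a combination of
\[
r_l(\cdot,a),\qquad g_l(\cdot,a),\qquad P_l(V_{l+1}/H)(\cdot,a),
\]
with known nonnegative coefficients of sum at most $2H$. All three functions lie in $\F$. The one exception is the last step of a bonus problem. There all actions are optimal, so nothing is estimated, and we set $\hat Q_h=Q_h$ in the analysis.

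We obtain unbiased labels in $[0,1]$ by drawing $s\sim\rho_l$, taking action $a$, and following the chosen rules. In (E), regression estimates each function with expected $L_1(\rho_l)$ error at most $\xi$. In (R), we average polynomially many rollouts from each sampled state. By Hoeffding's inequality, all labels are then within the required tolerance except with probability $\xi/2$. Low-noise regression at accuracy $\xi/2$ therefore has the same guarantee. Combining the estimates gives $\hat Q_l$, and $\hat\pi_l$ is greedy for $\hat Q_l$.

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Let $\Delta_l(s)=\sum_a|\hat Q_l(s,a)-Q_l(s,a)|$, so that $\E\,\rho_l(\Delta_l)\le2AH\xi$. Greediness gives $Q_l(s,a)\le V_l(s)+2\Delta_l(s)$ for every $a$. Since $V_{l+1}\ge0$ and $I_{l+1}\le I_l$, every policy $\pi$ satisfies
\[
\E^\pi\big[I_lc_l+I_{l+1}V_{l+1}(s_{l+1})\big]\le\E^\pi\big[I_lQ_l(s_l,a_l)\big]\le\E^\pi\big[I_lV_l(s_l)\big]+\frac2\tau\rho_l(\Delta_l).
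\]
The last step uses \eqref{eq:transfer}. Summing over $l$ proves the claim with $X=\frac2\tau\sum_l\rho_l(\Delta_l)$, and $\E X\le4AH^2\xi/\tau=\alpha$.
\end{proof}

\section{Related Work}

\paragraph{Low-rank MDPs and CMDPs.}
Model-based methods need a class that contains the whole transition kernel. This applies to likelihood methods \citep{flambe,repucb}, to the supervised-learning reduction of \citet{huang}, and to the contrastive analysis of \citet{qiu}. Model-free episodic methods use version spaces \citep{cover} or min-max objectives \citep{moffle,briee,vox}. Constraints are treated in \citep{liu,zhou}. \citet{gmrsparse} give a polynomial-time algorithm for sparse features through a convex program specific to that class.

\paragraph{Oracle complexity.}
The closest works are \citep{gmrhard,rf}. The first shows that single-state regression is not sufficient for episodic learning in Block MDPs. The second characterizes reward-free episodic learning in Block MDPs, nearly characterizes it with resets, and separates low-rank MDPs from Block MDPs under a cryptographic assumption. Our converse follows their use of lock-like constructions, but it is a reduction for an arbitrary class and for reward maximization. With resets, an agnostic regression oracle was known to suffice \citep{resets}; see \citep{rf}. The necessity of noisy regression for episodic learning is due to \citet{gmrsparse}, and we include the short proof.

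\paragraph{Techniques.}
Contrasting real and shuffled transitions goes back to HOMER \citep{homer}, where the block structure makes the optimal classifier realizable. That property fails in low-rank MDPs. Contrastive scores have also been used empirically as intrinsic rewards \citep{ctec}. Truncating a comparator to explored states, and measuring progress against a dominating measure, are familiar from \citep{cover,vox,gmrsparse,afk}. Lemma~\ref{lem:boost} is the boosting argument behind regularity lemmas and multicalibration \citep{ttv,hkrr}. For Boolean classes, related equivalences between detecting distribution shift and learning under it appear in \citep{kk,kpsv}. Converting a test into a predictor is a standard hybrid argument, used for learning in \citep{kl}, and we sparsify a minimax strategy as in \citep{ly}.

\section{Learning Novelty Scores}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
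Let $\G=\F^{\otimes2}$ in (a) and $\G=\F$ in (b). Put $M=\lceil2/\eta\rceil\le3/\eta$. With probability $1/(M+1)$, draw $x\sim D_+$ and set $y=1$. Otherwise draw $x\sim D_-$ and set $y=0$. In the notation of Lemma~\ref{lem:boost},
\begin{equation}\label{eq:res}
R_p(w)=\frac{D_+((1-p)w)-M\,D_-(pw)}{M+1}.
\end{equation}
Call $p$ \emph{bad} if some $F\in\G$ has $D_-(F)\le\omega$ and $D_+((1-p)F)>\zeta/2$. In each case we choose $\omega$ and construct a random test $w$ such that $\E|R_p(w)|\ge\gamma'$ for every bad $p$. Here $\gamma'$ is an inverse polynomial.

\textbf{Test for (a).} Let $\omega=\eta\zeta/12$, so that $M\omega\le\zeta/4$. If $F$ witnesses that $p$ is bad, then \eqref{eq:res} gives $R_p(F)\ge\zeta/(8M)$. Run the weak classifier at this level, on labels with conditional mean $y-p(x)$. Its output is the required test.

\textbf{Test for (b).} Let $\gamma,\omega_0$ be the detector's parameters at level $\beta=\zeta/(2M)$, and let $\omega=\omega_0/2$. This is at least $(\eta\zeta/2n)^c$ for a constant integer $c\ge1$. Define two distributions.
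\begin{itemize}
\item To sample $D_+'$, draw $x\sim D_+$ and keep it with probability $(1-p(x))/M$.
\item To sample $D_-'$, draw $x\sim D_-$ and keep it with probability $p(x)$.
\end{itemize}
In both cases, a point that is not kept is replaced by a fresh draw from $D_-$. A witness $F$ satisfies $D_+'(F)\ge\beta$ and $D_-'(F)\le2D_-(F)\le\omega_0$. So the detector returns $v$ with $\E[D_+'(v)-D_-'(v)]\ge\gamma$. Writing $\bar v=D_-(v)$, we have
\[
D_+'(v)-D_-'(v)=\frac1MD_+\big((1-p)(v-\bar v)\big)-D_-\big(p(v-\bar v)\big)=\frac{M+1}MR_p(v-\bar v).
\]
Take $w=v-v(x_0)$ with a fresh $x_0\sim D_-$. Then $|w|\le1$ and $\E R_p(w)\ge\gamma/2$.

\textbf{From tests to scores.} Let the auditor return the constant $1$ or the test above, each with probability $1/2$. Apply Lemma~\ref{lem:boost} with $\kappa=\min\{\eta/6,\gamma'\sqrt\zeta/2\}$. Its output $p$ satisfies
\[
\E R_p(1)^2\le2\kappa^2,\qquad \gamma'^2\Pr[p\text{ is bad}]\le2\kappa^2 .
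\]
By \eqref{eq:res}, $D_-(p)\le1/M+2|R_p(1)|$, so $\E\,D_-(p)\le\eta/2+3\kappa\le\eta$. Also $\Pr[p\text{ is bad}]\le\zeta/2$. The supremum in the definition of a score is at most $1$, and at most $\zeta/2$ when $p$ is not bad. Its expectation is therefore at most $\zeta$. This proves (a) and (b).

\textbf{Detectors and reliable learners.} A reliable learner at accuracy $\beta/4$ is a weak detector with advantage $\beta/2$. Conversely, the score from (b) with $\eta=\zeta=\epsilon$ solves reliable learning, because $D_+(p)\ge D_+(f)-D_+((1-p)f)$.

\textbf{Regression.} Since $1\in\F$, running a weak classifier for $\F^{\otimes2}$ on inputs $(s,s)$ gives a weak classifier for $\F$. Let $\gamma$ be its advantage at level $\beta=\epsilon^2/4$. Now take $R_p$ with respect to the regression data, where $\E[y\mid s]=f(s)$.

The auditor chooses $\chi\in\{1,p\}$ uniformly and runs the classifier on labels with conditional mean $(y-p(s))\chi(s)$. It returns the classifier's output multiplied by $\chi$. Put $v_\chi=\sup_{f'\in\F}|R_p(\chi f')|\le1$. Lemma~\ref{lem:boost} with $\kappa^2=\gamma^2\beta$ gives $\Pr[v_\chi>\beta]\le\beta$, and hence $\E[v_1+v_p]\le4\beta$. Finally,
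\[
D\big((f-p)^2\big)=R_p(f)-R_p(p)\le v_1+v_p ,
\]
so $\E\,D(|f-p|)\le\epsilon$ by Jensen's inequality.
\end{proof}

\section{Bounding the Escape Probability}

\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
\textbf{The bonus is small on past data.} In both settings $\E\,D_-(p_t)\le\eta$. In (R), this follows by averaging the reliable learner's guarantee over $s\sim q_h$. By the definition of $\nu_l$,
\[
D_+(s_h,\dots,s_{h+k-1})\le q_h(s_h)\prod_{l=h+1}^{h+k-1}\nu_l(s_l).
\]
Thus $D_+\le L^{k-1}D_-$ on segments where $\nu_l(s_l)\le Lq_l(s_l)$ for all these $l$. The other segments have $D_+$-probability at most $\sum_lq_l(\{q_l<\nu_l/L\})\le kd/L$. Consequently,
\[
\E\,\sigma_t(B_t)=\E\,D_+(p_t)\le kd/L+L^{k-1}\eta=2\alpha/T .
\]

\textbf{The bonus covers unexplored sets.} Fix $U$ with $\sigma_t(u_h^U)\le Td\tau$ and write $u_l=u_l^U$. For $h\le l<h+k$,
\[
u_l=\frac1A\sum_af_{l,a},\qquad\text{where } f_{l,a}=P_lu_{l+1}(\cdot,a)\in\F .
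\]
Under uniform actions, $u_l(s_l)$ is a martingale, so $q_l(u_l)=\sigma_t(u_h)$. Hence
\begin{equation}\label{eq:rare}
q_l(f_{l,a})\le A\,q_l(u_l)\le ATd\tau .
\end{equation}

In (R), the right side is at most $\omega$. The reliable learner's guarantee then gives
\[
B_t(s)\ge\E^{\rm unif}[f_{h+1,a}(s_{h+1})\mid s_h=s]-\eta
\]
for all $s$ and $a$. Averaging over $a$ gives $B_t\ge u_h-\eta\ge u_h^2-\eta$. So we may take $W_t=\eta\le\alpha$.

In (E), let $Z$ be the supremum in the definition of the score $p_t$. It does not depend on $U$, and $\E Z\le\zeta$. The function $F_U=\prod_{l=h}^{h+k-1}u_l(s_l)$ is an average of members $\prod_lf_{l,a_l}(s_l)$ of $\F^{\otimes k}$. Since $D_-$ is a product measure, \eqref{eq:rare} and \eqref{eq:params} bound the $D_-$-mean of each member by
\[
(ATd\tau)^k=\theta(\alpha/T)^{k-1}\tau^{k-1}=\theta\zeta^{k-1}.
\]
Therefore $D_+((1-p_t)F_U)\le Z$.

Backward induction on $l$, using the martingale property and Jensen's inequality, gives
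\[
\E^{\rm unif}\Big[\prod_{j=l}^{h+k-1}u_j(s_j)\,\Big|\,s_l=s\Big]\ge u_l(s)^{h+k-l}.
\]
Let $v(s)=\E^{\rm unif}[(1-p_t)F_U\mid s_h=s]\ge0$. Taking $l=h$ and using $F_U\le p_t+(1-p_t)F_U$, we get $u_h^k\le B_t+v$. The mixture $\sigma_t$ includes $\pi^0=\pi^{(h)}$, so $\rho_h\le T\sigma_t$. By \eqref{eq:transfer},
\[
\E^\pi[I_hv(s_h)]\le\frac T\tau\sigma_t(v)=\frac T\tau D_+\big((1-p_t)F_U\big)\le\frac{TZ}\tau .
\]
Take $W_t=TZ/\tau$. Its expectation is at most $T\zeta/\tau=\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
For $l\le k$, the policy $\pi^{(l)}$ is uniform, so $d_l^\pi\le A^k\rho_l$. By \eqref{eq:transfer}, $e_l\le A^k\tau d\le A^k\alpha\le A^k(5\alpha)^{1/k}$.

Now let $l=h+k$ and $U=\cS\setminus G_{h+k}$. For every $t\le T$,
\[
\sigma_t(u_h^U)\le T\sigma_T(u_h^U)=T\rho_{h+k}(U)\le Td\tau .
\]
The set $U$ depends on later rounds, but Lemma~\ref{lem:bonus} holds for all such sets simultaneously. Put $Y=\sup_\pi\E^\pi[I_hu_h^U(s_h)^k]$. Lemmas~\ref{lem:bonus} and~\ref{lem:plan} give
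\begin{equation}\label{eq:Y}
Y\le d_h^{\pi^t}(B_t)+X_t+W_t\qquad(t=1,\dots,T),
\end{equation}
where $\E X_t,\E W_t\le\alpha$. Since $0\le B_t\le1$,
\[
d_h^{\pi^t}(B_t)\le\sum_s\Big(\max_{i\le t}d_h^{\pi^i}(s)-\max_{i<t}d_h^{\pi^i}(s)\Big)+t\,\sigma_t(B_t).
\]
Summed over $t$, the first term telescopes to at most $\sum_s\nu_h(s)\le d$. The second term has expectation at most $2\alpha$ for each $t$. Averaging \eqref{eq:Y} over $t$ gives $\E Y\le d/T+4\alpha\le5\alpha$.

Replacing $k$ consecutive actions by uniform ones reduces the probability of any event by a factor of at most $A^k$. Also $I_{h+k-1}\le I_h$. Therefore
\[
e_{h+k}\le A^k\sup_\pi\E^\pi\big[I_hu_h^U(s_h)\big]\le A^kY^{1/k}.
\]
Jensen's inequality completes the proof.
\end{proof}

\section{Bounding the Suboptimality and Violation}\label{app:final}

We first show that each of the settings (E) and (R) gives an efficient learner. Put
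\[
\varepsilon'=\varepsilon/4,\qquad \alpha=\frac15\Big(\frac{\varepsilon'}{4H^2A^k}\Big)^k,\qquad V_\lambda^\pi=(1-\lambda)V_r^\pi+\lambda V_g^\pi .
\]

\paragraph{One weight.}
Every policy satisfies $V_\lambda^\pi\le\E^\pi[\sum_lI_lc_l]+H\sum_le_l$. By Lemmas~\ref{lem:plan} and~\ref{lem:escape}, the output $\hat\pi$ of \texttt{CNE} obeys
\[
\E\Big[\max_\pi V_\lambda^\pi-V_\lambda^{\hat\pi}\Big]\le\alpha+H^2A^k(5\alpha)^{1/k}\le\varepsilon'/2 .
\]
By Markov's inequality, $\hat\pi$ is $\varepsilon'$-optimal for $V_\lambda$ with probability at least $1/2$.

\paragraph{The constraint.}
Let $J=\lceil H/\varepsilon'\rceil$. For each $\lambda\in\{0,1/J,\dots,1\}$, run $\lceil\log_2(2(J+1)/\delta)\rceil$ independent copies of \texttt{CNE}, and let $\Psi$ collect the outputs. With probability $1-\delta/2$, the set $\Psi$ contains an $\varepsilon'$-optimal policy for every grid point. Values are $H$-Lipschitz in $\lambda$, so $\Psi$ then contains a $2\varepsilon'$-optimal policy for every $\lambda\in[0,1]$. The minimax theorem gives
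\[
\max_{\pi\in\Delta(\Psi)}\min_\lambda\big(V_\lambda^\pi-V_\lambda^{\pi^\star}\big)=\min_\lambda\max_{\pi\in\Psi}\big(V_\lambda^\pi-V_\lambda^{\pi^\star}\big)\ge-2\varepsilon',
\]
where $\Delta(\Psi)$ denotes mixtures. Thus some mixture has reward at least $V_r^{\pi^\star}-2\varepsilon'$ and utility at least $b-2\varepsilon'$.

Estimate both values of each member of $\Psi$ to within $\varepsilon'$, with total failure probability $\delta/2$. Return the mixture of largest estimated reward among those with estimated utility at least $b-3\varepsilon'$. The mixture just found is feasible for this linear program. So the output has reward at least $V_r^{\pi^\star}-4\varepsilon'$ and utility at least $b-4\varepsilon'$, and is an $\varepsilon$-solution.

Since $k$ is constant, there are polynomially many subroutine calls, each at inverse-polynomial accuracy. Executing a policy only evaluates stored regression outputs. The total time is therefore polynomial.

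\begin{proof}[Proof of Theorems~\ref{thm:episodic}--\ref{thm:contrast}]
In Theorems~\ref{thm:episodic} and~\ref{thm:reset}, statement 1 implies statement 2. Statement 2 implies statement 3 by Lemmas~\ref{lem:nec} and~\ref{lem:score}. In Theorem~\ref{thm:reset}, statement 3 is setting (R), so it implies statement 1.

Assume statement 3 of Theorem~\ref{thm:episodic}. Let $c$ be the constant in Lemma~\ref{lem:score}(b), and set $k=c+1$. Apply product closure $\lceil\log_2k\rceil$ times, padding with constant factors. This gives a polynomial-time map from $k$-tuples of states to strings of length $n_k=\poly(n)$, under which each member of $\F_n^{\otimes k}$ is represented by a member of $\F_{n_k}$. Compute a score for the images of $D_+,D_-$ and compose it with this map. Its tolerance is
\[
(\eta\zeta/2n_k)^c=\theta\zeta^{k-1},\qquad\theta=(\eta/2n_k)^c .
\]
So setting (E) holds, and statement 1 follows.

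For Theorem~\ref{thm:contrast}, Lemma~\ref{lem:score} gives setting (E) with $k=2$ and $\theta=\eta/12$. None of the parameters in \eqref{eq:params} then depends on $n$. The stated bounds on levels and episodes follow from the choices of $\beta$ and $\kappa$ in the proof of that lemma.
\end{proof}

\section{Proof of Necessity}

This appendix proves Lemma~\ref{lem:nec}. A \emph{query} is the start of an episode or one action taken from an earlier observation.

\subsection{Regression}

Let $H=1$, $d_0=D$ and $\mathcal A=\{0,1/m,\dots,1\}$, where $m=\lceil2/\epsilon\rceil$. Action $a$ earns $1-(a-y)^2$, with $y$ Bernoulli of mean $f(s)$. The mean reward is a relabeling of $f$, so it lies in $\F$. It equals $1-f(1-f)-(a-f)^2$.

Run the learner with $\varepsilon=\delta=\epsilon^2/3$. Let $\hat f(s)$ be the action of the returned policy, with its coins fixed at random. Then
\[
\E\,D\big((\hat f-f)^2\big)\le\varepsilon+m^{-2}+\delta\le\tfrac{11}{12}\epsilon^2 .
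\]
With episodic access, one regression sample simulates one episode exactly.

With resets, let $N$ bound the number of queries, and require tolerance $\omega=\epsilon^2/(12N)$. Answer each query at $s_i$ using a fresh Bernoulli variable of mean $y_i$. This run can be coupled with the true one except with probability $N\omega=\epsilon^2/12$. In both cases $\E\,D(|\hat f-f|)\le\epsilon$.

\subsection{Weak Detection}

\paragraph{Step 1: Parameters.}
There is an integer $c\ge1$ such that, for rank two, $A\ge2$ and $\delta=1/4$, the learner makes at most $(nAH/\varepsilon)^c$ queries. Given $\beta$, set
\begin{gather*}
H=c+1,\qquad\varepsilon=\beta^H/2,\qquad C_0=\lceil(nH/\varepsilon)^c\rceil+(H+1)\lceil2/\varepsilon\rceil,\\
A=8C_0,\qquad N=C_0A^c,\qquad\omega_0=\frac1{8HN^2}.
\end{gather*}
Then $N$ is polynomial in $n$ and $1/\beta$, and $N/A^H=1/8$. Extend the learner so that it finishes by running its output policy for $\lceil2/\varepsilon\rceil$ episodes. It now makes at most $N$ queries. We stop it if it ever exceeds its query or time budget.

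An \emph{instance} is a triple $\mathcal I=(f,D_+,D_-)$ with $f\in\F$, $D_+(f)\ge\beta$ and $D_-(f)\le\omega_0$.

\paragraph{Step 2: The lock.}
Take instances $\mathcal I_l=(f_l,D_{+,l},D_{-,l})$ for $l\in[H]$, and an independent uniform sequence $a^\star\in\mathcal A^H$. Let $d_0=D_{+,1}$ and
\[
P_l(\cdot\mid s,a)=D_{-,l+1}+\one\{a=a_l^\star\}f_l(s)\,(D_{+,l+1}-D_{-,l+1}).
\]
The only reward is at step $H$, and it is Bernoulli with mean $\one\{a=a_H^\star\}f_H(s)$. This MDP has rank two. Its backups are relabelings of $f_l$, so Assumption~\ref{ass:real} holds. Playing $a^\star$ earns at least $\beta^H=2\varepsilon$. Hence the extended learner sees a nonzero reward with probability at least $\frac34(1-e^{-2})>\frac58$.

We generate the interaction from lists drawn in advance. Step $l$ has a \emph{live} list of $N$ samples from $D_{+,l}$ and a \emph{dead} list of $N$ samples from $D_{-,l}$. Each entry $s$ carries $N$ independent coins of mean $f_l(s)$. A new episode reveals the next live entry of step $1$.

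A query from an entry of step $l$ uses that entry's next coin. It \emph{succeeds} if the coin is $1$ and the action is $a_l^\star$. For $l<H$, success reveals the next live entry of step $l+1$, and failure reveals the next dead entry. For $l=H$, the reward is $1$ exactly on success. This simulates the MDP with resets exactly.

\paragraph{Step 3: Hybrids.}
The \emph{path} of a query is the sequence of actions along the chain of queries leading to it, including its own action. Let $\mathcal E$ be the event that some query has path $a^\star$. For $0\le j\le H$, let $\mathsf W_j$ be the simulation with two changes: all rewards are reported as zero, and the live lists of steps $l>j$ are drawn from $D_{-,l}$.

In $\mathsf W_0$, every observation at step $l$ is a fresh draw from $D_{-,l}$. The learner's view is independent of $a^\star$, so $\Pr_{\mathsf W_0}[\mathcal E]\le N/A^H=1/8$.

Couple $\mathsf W_H$ with the real interaction by using the same lists and coins. The two runs agree up to the first successful query at step $H$. With probability at least $1-HN^2\omega_0=7/8$, all coins of dead entries are zero. On that event, a successful query starts from a live entry. A live entry after step $1$ was itself revealed by a successful query. So the first rewarded query has path $a^\star$, and $\Pr_{\mathsf W_H}[\mathcal E]\ge5/8-1/8$. We conclude that
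\begin{equation}\label{eq:hybrid}
\frac1H\sum_{j=1}^H\big(\Pr\nolimits_{\mathsf W_j}[\mathcal E]-\Pr\nolimits_{\mathsf W_{j-1}}[\mathcal E]\big)\ge\frac1{4H}.
\end{equation}

\paragraph{Step 4: Advice.}
Let $z$ consist of an index $j$, a sequence $a^\star$, lists for all steps $l\ne j$, and coins for the steps $l<j$. There are finitely many such strings, each of polynomial length.

Define a randomized test $t_z$ on a pair of lists of $N$ states. It uses them as the live and dead lists of step $j$ and runs the learner. It reports zero rewards, treats every query at a step $l\ge j$ as a failure, and outputs $\one_{\mathcal E}$. The test never evaluates a member of $\F$. For an instance $\mathcal I$, put
\[
\mathrm{gap}(z,\mathcal I)=\E\,t_z\big(D_+^{\otimes N},D_-^{\otimes N}\big)-\E\,t_z\big(D_-^{\otimes N},D_-^{\otimes N}\big),
\]
where the arguments indicate the laws of the two lists.

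Let $\Lambda$ be any finitely supported distribution on instances. Draw $\mathcal I_1,\dots,\mathcal I_H$ independently from $\Lambda$, draw $j$ uniformly from $[H]$, and generate the rest of $z$ as in $\mathsf W_j$. Then $\mathcal I_j$ has law $\Lambda$ and is independent of $z$.

In both $\mathsf W_j$ and $\mathsf W_{j-1}$, the two lists of any step after $j$ have the same law. So treating queries at steps $l\ge j$ as failures does not change the law of $a^\star$ and the learner's view. The two terms of $\mathrm{gap}(z,\mathcal I_j)$ therefore reproduce $\mathsf W_j$ and $\mathsf W_{j-1}$. By \eqref{eq:hybrid},
\[
\max_z\E_{\mathcal I\sim\Lambda}\,\mathrm{gap}(z,\mathcal I)\ge\frac1{4H}\qquad\text{for every }\Lambda .
\]

Apply the minimax theorem to the closed convex hull of the vectors $(\mathrm{gap}(z,\mathcal I))_z$, a compact set in a finite-dimensional space. It gives one distribution over $z$ whose mean gap is at least $1/(4H)$ on every instance.

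The test has $2^{2nN}$ possible inputs. By Hoeffding's inequality and a union bound, there are $O(nNH^2)$ strings $z$ whose average acceptance probability is within $1/(16H)$ of this distribution's on every input. These strings are the advice. The test that uses a uniformly random one of them has gap at least $1/(8H)$ on every instance.

\paragraph{Step 5: From the test to a detector.}
Choose $i\in[N]$ uniformly. Fill the live positions before $i$ from $D_+$. Fill the live positions after $i$, and the whole dead list, from $D_-$. Fix all coins of the test. Let $w(s)\in\{0,1\}$ be its output when $s$ is placed in live position $i$. Telescoping over $i$ gives
\[
\E[D_+(w)-D_-(w)]\ge\frac1{8HN}
\]
on every instance. This is a weak detector with tolerance $\omega_0$.\qed

\section{Proofs for the Applications}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
A member of $\F_\Phi$ has $\|w\|_1\le d$ and $|c|\le1+\sqrt d$. So it is a combination of members of $\mathcal C$ with total absolute weight at most $3d$. If a member of $\F_\Phi^{\otimes2}$ has absolute correlation $\beta$ with the label, some product $\psi(s)\psi'(s')$ has absolute correlation at least $\beta/(9d^2)$.

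On $O(d^4\beta^{-2}\log(2|\mathcal C|))$ samples, with probability at least $1/2$, all empirical correlations are accurate to $\beta/(36d^2)$. The oracle then returns a product with absolute correlation at least $\beta/(18d^2)$. This is a weak classifier, and Theorem~\ref{thm:contrast} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Take $\Phi$ to be all normalized features whose coordinates have norm at most $R$. Every member of $\F_\Phi$ has norm at most $R'=2(1+dR)$ for the kernel $(1+\mathsf K)/2$. Let $\mathsf K'$ be the tensor square of that kernel. Then $|\mathsf K'|\le1$, and members of $\F_\Phi^{\otimes2}$ have norm at most $R'^2$ for $\mathsf K'$.

Draw one example $(x_0,y_0)$ and return $w=y_0\mathsf K'(x_0,\cdot)$. If some $F\in\F_\Phi^{\otimes2}$ has $|\E[yF(x)]|\ge\beta$, then the Cauchy--Schwarz inequality gives
\[
\E\,\E_{x,y}[y\,w(x)]=\big\|\E[y\,\mathsf K'(x,\cdot)]\big\|^2\ge\beta^2/R'^4 .
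\]
Theorem~\ref{thm:contrast} applies with $m=1$.

For networks, we use the recursive kernel of \citet{zlj}. Set $\mathsf K_0(s,s')=\langle s,s'\rangle$ and
\[
\mathsf K_{j+1}=\frac1{2-\mathsf K_j}=\sum_{i\ge0}2^{-i-1}\mathsf K_j^{\,i}.
\]
Each kernel has diagonal at most $1$. Let the activation be $\sum_ia_it^i$. If $f$ has norm at most $\varrho$ for $\mathsf K_j$, then $\sum_ia_if^i$ has squared norm at most $\sum_i2^{i+1}a_i^2\varrho^{2i}$ for $\mathsf K_{j+1}$. This sum is finite because the activation is entire. First-layer inputs have norm at most $W$ for $\mathsf K_0$, and each later linear combination multiplies the norm bound by at most $W$. By induction, $R$ depends only on the depth, $W$ and the activation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neuron}]
(a) Theorem~\ref{thm:reset} gives a reliable learner. The rest is the known reduction from DNF learning to reliable learning of conjunctions \citep[Lemma~3]{kk}. For a DNF with $m$ terms, let $D_+$ and $D_-$ be the laws of positive and negative examples. Some term $f$ has $D_+(f)\ge1/m$ and $D_-(f)=0$. At accuracy $1/(4m)$, the learner returns $p$ with $\E[D_+(p)-D_-(p)]\ge1/(2m)$.

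If the probability of a positive label is within $1/(8m)$ of $1/2$, predicting $1$ with probability $p$ has expected accuracy at least $1/2+1/(8m)$. Otherwise a constant prediction has that accuracy. Weak learning for all distributions implies PAC learning \citep{schapire}.

(b) The class contains the constants. It is closed under relabeling because, for $c\ne0$, the map $t\mapsto c\,\varphi(t/c)$ has difference quotients in $[\ell_0,1]$. The range of $\langle w,s\rangle$ on the cube has length $\|w\|_1$, so $\|w\|_1\le1/\ell_0$.

For regression we use the following result of \citet{kkks}. Suppose $\|x\|_2\le1$, $y\in[0,1]$ and $\E[y\mid x]=\varphi(\langle w,x\rangle)$, with $\varphi$ unknown, nondecreasing and $1$-Lipschitz. Given a bound on $\|w\|_2$, the regression function can be learned to any mean squared error in time polynomial in that bound, the dimension and the inverse error. We apply this to $x=s/\sqrt n$. Rounding the labels and coupling turns this into low-noise regression.

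For detection, let $f=\varphi(\langle w,\cdot\rangle)$ and $t_0=\min_s\langle w,s\rangle$. Define the affine function $f^+(s)=\varphi(t_0)+\langle w,s\rangle-t_0$. Then $\ell_0f^+\le f\le f^+$. If $D_+(f)\ge\beta$ and $D_-(f)\le\ell_0\beta/2$, then $D_+(f^+)-D_-(f^+)\ge\beta/2$. So the means of some coordinate $s_i$ differ by at least $\ell_0\beta/2$. Estimating all coordinate means and returning the best of the functions $s_i$ and $1-s_i$ is a weak detector. Lemma~\ref{lem:score} and Theorem~\ref{thm:reset} finish the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Domination; cf.\ \citep{ak,cover}]\label{lem:dom}
If $P_l$ has rank at most $d$, then $\sum_{s'}\max_{s,a}P_l(s'\mid s,a)\le d$.
\end{lemma}

\begin{proof}
Among the rows $P_l(\cdot\mid s,a)$, choose a basis of the row space with the largest absolute determinant in fixed coordinates on that space. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Every row is therefore bounded pointwise by the sum of at most $d$ probability vectors.
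\end{proof}

\begin{lemma}[Boosting; cf.\ \citep{ttv,hkrr}]\label{lem:boost}
Fix a distribution of $(x,y)$ with $y\in[0,1]$, and write $R_p(w)=\E[(y-p(x))w(x)]$. An \emph{auditor} is any randomized procedure that maps a $[0,1]$-valued function $p$ to a $[-1,1]$-valued function $w$. With $m=\lceil\kappa^{-4}\rceil$ auditor calls and $m$ further samples, one can compute $p$ such that $\E R_p(w)^2\le\kappa^2$, where $w$ is the output of a fresh call on $p$.
\end{lemma}

\begin{proof}
Let $p_1=0$. In round $i$, obtain $w_i$ from the auditor on $p_i$, draw $(x_i,y_i)$, and set
\[
c_i=(y_i-p_i(x_i))\,w_i(x_i),\qquad p_{i+1}=\mathrm{clip}_{[0,1]}\big(p_i+m^{-1/2}c_iw_i\big).
\]
Let $\mathcal L(p)=\E(y-p(x))^2\in[0,1]$. Clipping does not increase $\mathcal L$, so
\[
\mathcal L(p_{i+1})\le\mathcal L(p_i)-2m^{-1/2}c_iR_{p_i}(w_i)+1/m .
\]
Given $p_i$ and $w_i$, the mean of $c_i$ is $R_{p_i}(w_i)$. Taking expectations and summing gives $\frac1m\sum_i\E R_{p_i}(w_i)^2\le m^{-1/2}\le\kappa^2$. Return $p_i$ for a uniformly random $i\in[m]$.

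In our uses, evaluating $w_i(x)$ needs only $p_i(x)$ and one stored hypothesis. So $p(x)$ can be evaluated in a single pass through the rounds.
\end{proof}

\end{document}
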